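# A Short Proof That Conservative Losses Give the Misclassification Impurity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theory of robust losses for decision trees due to Wilton and Ye (2024). Its main theorem states that every *conservative loss* induces the misclassification impurity, and includes a partial converse. First, we prove this theorem with one substitution and one line of inequalities. After an affine rescaling, the values of a conservative loss are nonnegative weights of total mass at most one, so the class proportions weighted by them sum to at most the largest proportion. Second, we obtain both parts of the accompanying early stopping theorem from a single identity. Lastly, we compute the impurity of the negative exponential loss without dividing the predictions into ranges. The proofs are self-contained and need no auxiliary lemma.

## Introduction

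Training labels are often wrong, and the choice of loss function affects how much harm the wrong labels do (Manwani and Sastry 2013; Ghosh, Kumar, and Sastry 2017). In a decision tree, the loss determines the splits through its *impurity*, the least risk that a constant prediction can achieve at a node.

Wilton and Ye (2024) identified a class of losses, which they call conservative, that all have the misclassification impurity. This is their Theorem 2. We regard it as their main theorem, because their results on the predictions and early stopping of these losses are derived from it. Its proof rests on a separate lemma about sorted probability vectors. This paper shows that a change of variables makes the lemma unnecessary.

We make three contributions.

- We give a shorter proof of the main theorem, including its converse part, under the original hypotheses. The general case turns out to need no more work than the special case of the mean absolute error.
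- We prove the early stopping theorem for conservative and non-conservative losses by one argument. It replaces both a lemma on the maximum norm and an appeal to strict concavity of the impurities.
- We shorten the derivation of the negative exponential impurity by exchanging an infimum with a finite minimum.

The results themselves are known, and our contribution lies in the proofs. We begin with earlier work and notation, then treat conservative losses and distribution losses in turn, and close with a short conclusion.

## Related Work

Conservative losses are related to symmetric losses, whose values have a constant sum over the classes. Ghosh, Kumar, and Sastry (2017, Theorem 3) prove noise tolerance for bounded symmetric losses by using that sum to eliminate the loss of the dominant class, and then checking the signs of the remaining terms. Zhou et al. (2021) study losses whose weighted risk is minimized at the class of largest weight, and show that symmetric losses are among them.

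In decision theory, an impurity is known as an uncertainty function or generalized entropy (DeGroot 1962). Duchi, Khosravi, and Ruan (2018) compare multiclass losses through their entropies, and Tan and Zhang (2022) characterize the losses whose entropy is that of the zero-one loss. Being conservative is an easily checked sufficient condition for this property. We do not rely on these general results.

The closest work is the original proof (Wilton and Ye 2024, Appendix B), the only proof of the theorem as stated that we know. It sorts the class proportions and, much as Ghosh, Kumar, and Sastry do, separates the dominant class from the rest. A chain of seven equalities and inequalities gives the lower bound, and further calculations give attainment and the converse. Two of our ingredients appear in that paper. The differences $C-\ell_j$ occur inside the chain, and the bound on a weighted average by its largest term is used for two specific losses in their Appendix A. Our observation is that, with the rescaled differences as the variables, this bound proves the general theorem.

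Our other proofs also use classical ideas. Evaluating a parent's optimal prediction at its children is a standard argument, used for the misclassification cost by Breiman et al. (1984). The minimization of the uncapped exponential loss is familiar from boosting (Friedman, Hastie, and Tibshirani 2000), and it gives the square-root impurity analyzed by Kearns and Mansour (1996).

## Preliminaries

**Learning With Noisy Labels.** There are $K\ge2$ classes, and class $j$ is encoded by the standard basis vector $\boldsymbol e_j$. A prediction $\hat{\boldsymbol y}$ lies in the probability simplex $\Delta\subset\mathbb R^K$. The training set $\mathcal D$ is any finite collection of labeled examples, so everything below applies to clean and corrupted labels alike. We refer to the following losses $\ell(\hat{\boldsymbol y},\boldsymbol e_j)$:

- the zero-one (01) loss $\mathbb 1(\hat{\boldsymbol y}\ne\boldsymbol e_j)$;
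- the mean absolute error (MAE) $\|\hat{\boldsymbol y}-\boldsymbol e_j\|_1$;
- the mean squared error (MSE) $\|\hat{\boldsymbol y}-\boldsymbol e_j\|_2^2$;
- the infinity norm loss $\|\hat{\boldsymbol y}-\boldsymbol e_j\|_\infty$;
- the generalized cross entropy (GCE) $(1-\hat y_j^q)/q$ for $q>0$ (Zhang and Sabuncu 2018), with $q=0$ denoting the cross entropy (CE) $-\log\hat y_j$.

We set $-\log0=\infty$ and $0\cdot\infty=0$.

**Decision Tree Learning.** A node is a nonempty subset $\mathcal S\subseteq\mathcal D$. It has weight $W_{\mathcal S}=|\mathcal S|/|\mathcal D|$ and class proportions $\boldsymbol p\in\Delta$. A class $k$ is a *majority class* if $p_k=\|\boldsymbol p\|_\infty$, and ties are allowed. The partial empirical risk of a constant prediction is

$$
\widehat R(\hat{\boldsymbol y};\mathcal S)=\frac1{|\mathcal D|}\sum_{(\boldsymbol x,\boldsymbol y)\in\mathcal S}\ell(\hat{\boldsymbol y},\boldsymbol y)=W_{\mathcal S}\sum_{j=1}^Kp_j\,\ell(\hat{\boldsymbol y},\boldsymbol e_j).
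$$

Its infimum over $\Delta$ is denoted by $\widehat R^*(\mathcal S)$, and a prediction attaining it is *optimal* at $\mathcal S$.

A split $(f,t)$ compares feature $f$ with threshold $t$ and partitions $\mathcal S$ into two nonempty children. Its risk reduction is

$$
\mathrm{RR}(f,t;\mathcal S)=\widehat R^*(\mathcal S)-\widehat R^*(\mathcal S_{f\le t})-\widehat R^*(\mathcal S_{f>t}).
$$

## Conservative Losses

We start with the definition and the main theorem. Proofs are collected in the appendices.

**Definition 1** (Wilton and Ye 2024). For $C>0$, a loss $\ell$ is *$C$-conservative* if

- (a) $\sum_{j=1}^K\ell(\hat{\boldsymbol y},\boldsymbol e_j)\ge C(K-1)$ for all $\hat{\boldsymbol y}\in\Delta$;
- (b) $\ell(\hat{\boldsymbol y},\boldsymbol e_j)\le C$ for all $\hat{\boldsymbol y}\in\Delta$ and all $j$;
- (c) $\ell(\boldsymbol e_j,\boldsymbol e_j)=0$ for all $j$.

**Theorem 1** (Wilton and Ye 2024, Theorem 2). *Let $\ell:\mathbb R^K\times\mathbb R^K\to[0,\infty)$ and $C>0$. If $\ell$ is $C$-conservative, then at every node*

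$$
\widehat R^*(\mathcal S)=CW_{\mathcal S}\,(1-\|\boldsymbol p\|_\infty).\tag{1}
$$

*Conversely, if (1) holds at every node of every training set, or just at one node with uniform class proportions, then $\ell$ satisfies (a).*

The idea is to replace each loss value by the *gain* $u_j=1-\ell(\hat{\boldsymbol y},\boldsymbol e_j)/C$. Conditions (a) and (b) say exactly that the gains are nonnegative and sum to at most one. They therefore describe a random guess, which names class $j$ with probability $u_j$ and otherwise abstains. No such guess is right more often than naming a majority class, and (c) makes that best guess available. Appendix A gives the complete proof.

Gains also make the definition easy to check for particular losses.

**Corollary 1.** *The MAE, 01, GCE $(q\ge1)$ and infinity norm losses are conservative with constants $2$, $1$, $1/q$ and $1$, in that order. Hence each satisfies (1).*

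We next identify optimal predictions. Together with Corollary 1, the following result recovers Theorems 1 and 3 of Wilton and Ye (2024).

**Theorem 2.** *The following hold at every node $\mathcal S$.*

- *(a) For a conservative loss, $\boldsymbol e_k$ is optimal if and only if $k$ is a majority class.*
- *(b) For MSE, the unique optimal prediction is $\boldsymbol p$, and $\widehat R^*(\mathcal S)=W_{\mathcal S}(1-\|\boldsymbol p\|_2^2)$.*
- *(c) For GCE with $0\le q<1$, the unique optimal prediction is the vector $\boldsymbol r\in\Delta$ with $r_j\propto p_j^{1/(1-q)}$, and*

$$
\widehat R^*(\mathcal S)=\begin{cases}W_{\mathcal S}\,(-\boldsymbol p^{\mathsf T}\log\boldsymbol p),&q=0,\\ W_{\mathcal S}\,(1-\|\boldsymbol p\|_{1/(1-q)})/q,&0<q<1.\end{cases}
$$

A split fails to reduce the risk exactly when an optimal prediction at the parent stays optimal at both children. Theorem 2 therefore determines when a tree stops growing.

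**Theorem 3** (Wilton and Ye 2024, Theorem 5). *Suppose that a node becomes a leaf exactly when all its splits have $\mathrm{RR}\le0$.*

- *(a) For a conservative loss, a node becomes a leaf if and only if, under every split, each of its majority classes is a majority class of both children.*
- *(b) For MSE, CE or GCE with $0<q<1$, a node becomes a leaf if and only if, under every split, both children have the same class proportions as the node.*

The first condition is much weaker than the second, which is why conservative losses can stop earlier.

## Distribution Losses

Now take two classes, labeled $y\in\{-1,+1\}$, and a real prediction $\hat y$. A distribution loss has the form $F(-y\hat y)$ for a cumulative distribution function $F$. The principal example of Wilton and Ye (2024) is the *negative exponential* (NE) loss

$$
\ell(\hat y,y)=\min\{1,e^{-y\hat y-\mu}\},\qquad\mu\ge0.
$$

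As before, $\widehat R(\hat y;\mathcal S)$ is the total loss on $\mathcal S$ divided by $|\mathcal D|$. We write $\boldsymbol p=(p_+,p_-)^{\mathsf T}$.

**Theorem 4** (Wilton and Ye 2024, Theorem 6). *For the NE loss and $\lambda=2e^{-\mu}$,*

$$
\inf_{\hat y\in\mathbb R}\widehat R(\hat y;\mathcal S)=W_{\mathcal S}\min\Big\{1-\|\boldsymbol p\|_\infty,\ \lambda\sqrt{(1-\|\boldsymbol p\|_2^2)/2}\Big\}.
$$

The infimum is a minimum if $\hat y=\pm\infty$ is allowed, as in the original proof. That proof minimizes separately over three ranges of $\hat y$. We instead write the risk as a minimum of four functions on the whole line, so there is no need to ask which range contains a minimizer.

## Conclusions

Written in terms of gains, a conservative loss is a multiple of the failure probability of a random guess. The misclassification impurity then follows from the optimality of guessing a majority class. The same variables give the standard examples and the optimal predictions, and the predictions give the early stopping rule. We have not revisited the concentration bound of Wilton and Ye (2024, Theorem 4), which is already a direct application of Hoeffding's inequality.

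## Appendix A. Proof of Theorem 1

**Theorem 1** (restated). *A $C$-conservative loss satisfies $\widehat R^*(\mathcal S)=CW_{\mathcal S}(1-\|\boldsymbol p\|_\infty)$ at every node. Any loss satisfying this formula at a node with uniform $\boldsymbol p$ has property (a).*

*Proof.* Put $u_j(\hat{\boldsymbol y})=1-\ell(\hat{\boldsymbol y},\boldsymbol e_j)/C$, so that

$$
\widehat R(\hat{\boldsymbol y};\mathcal S)=CW_{\mathcal S}\big(1-\boldsymbol p^{\mathsf T}\boldsymbol u(\hat{\boldsymbol y})\big).\tag{2}
$$

Conditions (a), (b) and (c) read $\sum_ju_j\le1$, $u_j\ge0$ and $u_j(\boldsymbol e_j)=1$. For a conservative loss they force $\boldsymbol u(\boldsymbol e_k)=\boldsymbol e_k$ for each $k$, and they give

$$
\boldsymbol p^{\mathsf T}\boldsymbol u(\hat{\boldsymbol y})\le\|\boldsymbol p\|_\infty\sum_ju_j(\hat{\boldsymbol y})\le\|\boldsymbol p\|_\infty,
$$

with equality at $\hat{\boldsymbol y}=\boldsymbol e_k$ for a majority class $k$. This proves (1).

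Conversely, (1) and (2) give $\boldsymbol p^{\mathsf T}\boldsymbol u(\hat{\boldsymbol y})\le\|\boldsymbol p\|_\infty$ for every $\hat{\boldsymbol y}\in\Delta$. For uniform $\boldsymbol p$ this says $\sum_ju_j(\hat{\boldsymbol y})\le1$, which is (a). ∎

## Appendix B. Proof of Corollary 1

*Proof.* The entries of $\hat{\boldsymbol y}$ other than $\hat y_j$ are nonnegative and sum to $1-\hat y_j$. Hence $\|\hat{\boldsymbol y}-\boldsymbol e_j\|_1=2(1-\hat y_j)$ and $\|\hat{\boldsymbol y}-\boldsymbol e_j\|_\infty=1-\hat y_j$. With the stated constants, the gains $u_j(\hat{\boldsymbol y})$ of the four losses are

$$
\hat y_j,\qquad\mathbb 1(\hat y_j=1),\qquad\hat y_j^q,\qquad\hat y_j.
$$

Each lies in $[0,\hat y_j]$, which gives (a) and (b). Each equals $1$ at $\hat{\boldsymbol y}=\boldsymbol e_j$, which gives (c). ∎

## Appendix C. Proof of Theorem 2

*Proof.* **(a)** Since $\boldsymbol u(\boldsymbol e_k)=\boldsymbol e_k$, (2) gives $\widehat R(\boldsymbol e_k;\mathcal S)=CW_{\mathcal S}(1-p_k)$. This equals the value in (1) exactly when $p_k=\|\boldsymbol p\|_\infty$.

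**(b)** Both claims follow from the expansion

$$
\sum_jp_j\|\hat{\boldsymbol y}-\boldsymbol e_j\|_2^2=\|\hat{\boldsymbol y}-\boldsymbol p\|_2^2+1-\|\boldsymbol p\|_2^2.
$$

**(c)** The loss is $\phi(\hat y_j)$, where $\phi$ is strictly convex and $\phi'(s)=-s^{q-1}$ for $s>0$. Let $J=\{j:p_j>0\}$ and $N=\|\boldsymbol p\|_{1/(1-q)}$. Then $r_j=(p_j/N)^{1/(1-q)}$, so $p_jr_j^{q-1}=N$ for $j\in J$. Bounding $\phi$ below by its tangent at each $r_j$ gives

$$
\sum_{j\in J}p_j\big(\phi(\hat y_j)-\phi(r_j)\big)\ge N\sum_{j\in J}(r_j-\hat y_j)=N\Big(1-\sum_{j\in J}\hat y_j\Big)\ge0.
$$

The first inequality is strict unless $\hat y_j=r_j$ for all $j\in J$, which forces $\hat{\boldsymbol y}=\boldsymbol r$. So $\boldsymbol r$ is the unique optimal prediction. The stated values follow from $\boldsymbol r=\boldsymbol p$ when $q=0$, and from $\sum_jp_jr_j^q=N\sum_jr_j=N$ when $q>0$. ∎

## Appendix D. Proof of Theorem 3

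*Proof.* Fix a split with children $\mathcal S_1$ and $\mathcal S_2$, and any optimal prediction $\hat{\boldsymbol y}^*$ at $\mathcal S$. Such a prediction exists by Theorem 2. The partial risk is a sum over examples, so

$$
\mathrm{RR}(f,t;\mathcal S)=\sum_{i=1}^2\Big(\widehat R(\hat{\boldsymbol y}^*;\mathcal S_i)-\widehat R^*(\mathcal S_i)\Big).
$$

Both terms are nonnegative. Thus $\mathrm{RR}\le0$ if and only if $\hat{\boldsymbol y}^*$ is optimal at both children.

**(a)** Apply this with $\hat{\boldsymbol y}^*=\boldsymbol e_k$ for each majority class $k$ of $\mathcal S$. By Theorem 2(a), $\boldsymbol e_k$ is optimal at a child exactly when $k$ is a majority class there.

**(b)** By Theorem 2(b) and (c), the optimal prediction is unique and depends only on $\boldsymbol p$. It also determines $\boldsymbol p$: it equals $\boldsymbol p$ for MSE and CE, and $p_j\propto r_j^{1-q}$ for GCE. So a child shares the parent's optimal prediction exactly when it shares the parent's class proportions. ∎

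## Appendix E. Proof of Theorem 4

*Proof.* Put $a=p_+e^{-\hat y-\mu}$ and $b=p_-e^{\hat y-\mu}$. Then

$$
\widehat R(\hat y;\mathcal S)/W_{\mathcal S}=\min\{p_+,a\}+\min\{p_-,b\}=\min\{1,\ p_++b,\ p_-+a,\ a+b\}.
$$

Over $\hat y\in\mathbb R$, the four entries have infima $1$, $p_+$, $p_-$ and $\lambda\sqrt{p_+p_-}$. For the last, $a+b\ge2\sqrt{ab}=\lambda\sqrt{p_+p_-}$. This bound is attained at $\hat y=\frac12\log(p_+/p_-)$ if $p_+p_->0$, and is otherwise approached as $\hat y\to+\infty$ or $\hat y\to-\infty$.

An infimum commutes with a finite minimum, so

$$
\inf_{\hat y\in\mathbb R}\widehat R(\hat y;\mathcal S)=W_{\mathcal S}\min\{p_+,\ p_-,\ \lambda\sqrt{p_+p_-}\}.
$$

Finally, $\min\{p_+,p_-\}=1-\|\boldsymbol p\|_\infty$ and $p_+p_-=(1-\|\boldsymbol p\|_2^2)/2$. ∎
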